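\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\spoa}{\mathrm{SPoA}}
\newcommand{\Latset}{\mathcal{L}}
\newcommand{\Games}{\mathcal{G}_{\mathcal{L}}^{n}}
\newcommand{\Res}{\mathcal{E}}
\newcommand{\Labels}{\mathcal{I}}

\title{One Identity for Both Bounds: A Short Proof of the Efficiency\\
Guarantees for Collaborative Equilibria in Altruistic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an altruistic congestion game, every agent tries to minimize the total congestion, and a $k$-strong Nash equilibrium is a state that no group of at most $k$ agents can improve.
Ferguson, Paccagnan, Pradelski, and Marden used linear programs to bound the price of anarchy of these equilibria from above and below, for games with at most $n$ agents whose latencies are non-negative combinations of finitely many non-negative basis functions.
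We give a short, self-contained proof of their theorem in the same generality.
Both bounds are read off from one identity for the change in cost summed over all groups of a given size.
At an equilibrium every term of the sum is non-negative, which gives the upper bound.
In a suitable symmetric game all terms are equal, so a non-negative sum certifies an equilibrium, which gives the lower bound.
The same argument expresses the exact $k$-strong price of anarchy of the class through a single linear program.
\end{abstract}

\section{Introduction}
Agents who share resources can settle in a poor state even when all of them want what is best for the system.
In congestion games~\cite{rosenthal} with affine latencies, a Nash equilibrium of selfish agents costs at most $5/2$ times the optimum~\cite{ck}, while for fully altruistic agents the worst ratio is $3$~\cite{chen,taxes}.
The loss under altruism disappears if all $n$ agents can move together, so it is natural to ask how much remains when at most $k$ of them can.

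Ferguson, Paccagnan, Pradelski, and Marden~\cite{source} answered this question with two families of linear programs, which bound the $k$-strong price of anarchy from above and from below.
Their upper bound passes through a smoothness condition, a fractional program, and a change of variables.
Their lower bound passes through four successive optimization problems and a game built from rings of resources, with one ring for each resource type and each ordering of the agents.
A second counting argument then evaluates the cost of a group deviation in that game.

This work gives a proof of their theorem that needs none of these steps.
It rests on the observation that the cost of an individual deviation never has to be evaluated.
The count that explains the coefficients of the programs already gives the \emph{sum} of the cost changes over all groups of one size, and equal numbers with a non-negative sum are non-negative.
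It therefore suffices to have a game that treats all agents alike, and one whose resources are the pairs of sets of agents does so by its definition.

\noindent\textit{Related Work - }
Theorem~\ref{thm:main} below is \cite[Theorem~III.2]{source}, and the proof given there is the only earlier one we know.
Its authors also treated welfare maximization with one basis function, for which they obtained an exact linear program~\cite{coalitions,common}.
From these works we keep the idea of summing the equilibrium conditions over all groups of one size, the count that evaluates this sum, and the idea that a worst-case game should be symmetric in the agents.
Describing a resource by a triple $(a,x,b)$ goes back to the study of unilateral deviations ($k=1$)~\cite{utility}, where an exact program for several basis functions is also known~\cite{chandan}.
Our upper bound is a weak duality argument of the kind used in~\cite{nadav,bilo-tool}.
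The game with one resource for each pair of sets of agents is Bil\`o's representative congestion model~\cite{bilo-robust}, which he used for unilateral deviations in a program of exponential size; see also~\cite{bosse}.
Our contribution is to weight that model evenly within each resource type, so that the identity behind the upper bound also proves the lower bound.
No result from these papers is assumed in the proof.

\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and take $\binom{p}{q}=0$ for $q>p$.
In ratios, $t/0=\infty$ for $t>0$, and $0/0=1$.

\subsection{Collaborative Decision-Making}
Each agent $i$ in $N=[n]$ chooses a strategy $s_i$ from a finite non-empty set $S_i$.
A joint strategy $s\in S=S_1\times\cdots\times S_n$ has a system cost $C(s)\geq0$.
For a group $\Gamma\subseteq N$, the joint strategy $(s'_\Gamma,s_{-\Gamma})$ agrees with $s'$ on $\Gamma$ and with $s$ elsewhere.
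The level of collaboration is an integer $k\in[n]$: any group of at most $k$ agents may change its strategies jointly.

\subsection{Congestion Games}
A congestion game $G$ has a finite set of resources $\Res$, and its strategies are subsets of $\Res$.
The \emph{load} $|s|_e$ is the number of agents $i$ with $e\in s_i$.
Resource $e$ has a latency function $\ell_e:\{0,\ldots,n\}\to\mathbb{R}_{\geq0}$, and the system cost is
\[
C(s)=\sum_{e\in\Res}|s|_e\,\ell_e(|s|_e).
\]
Latencies need not be monotone or convex.

\section{Altruistic Collaboration}
The game is altruistic when every group judges a deviation by its effect on $C$.

\begin{definition}
A joint strategy $s$ is a \emph{$k$-strong Nash equilibrium} of an altruistic congestion game if $C(s)\leq C(s'_\Gamma,s_{-\Gamma})$ for all $s'\in S$ and all $\Gamma\subseteq N$ with $|\Gamma|\leq k$.
\end{definition}

Such equilibria exist, since any minimizer of $C$ is one.
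The \emph{$k$-strong price of anarchy} $\spoa_k(G)$ is the largest cost of a $k$-strong Nash equilibrium divided by $\min_{s\in S}C(s)$.

Fix finitely many non-negative basis latency functions $\ell$, and let $\Latset$ be the set of their cost functions $c(x)=x\ell(x)$.
We discard any $c$ that is identically zero, as it adds no games, and assume that $\Latset$ is non-empty.
The class $\Games$ consists of the games with at most $n$ agents whose latencies are non-negative combinations of the basis, so that
\[
C(s)=\sum_{e\in\Res}\sum_{c\in\Latset}\alpha_e^c\,c(|s|_e),\qquad \alpha_e^c\geq0.
\]
Let $\spoa_k(\Games)$ be the supremum of $\spoa_k(G)$ over this class.
Adding agents whose only strategy is $\emptyset$ changes neither costs nor equilibria, so we may take every game to have exactly $n$ agents.

The linear programs are indexed by the set of \emph{labels}
\[
\Labels=\{(a,x,b)\in\mathbb{Z}_{\geq0}^3 \mid 1\leq a+x+b\leq n\}.
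\]
The entries of a label $\tau$ are always called $a,x,b$.
For $\zeta\in[n]$, $c\in\Latset$, and $\tau\in\Labels$, put
\begin{multline}\label{eq:delta}
\Delta_\zeta^c(\tau)=-\tbinom{n}{\zeta}c(a+x)\\
+\sum_{\psi,\omega}\tbinom{a}{\psi}\tbinom{b}{\omega}\tbinom{n-a-b}{\zeta-\psi-\omega}\,c(a+x+\omega-\psi),
\end{multline}
where the sum is over $0\leq\psi\leq a$ and $0\leq\omega\leq b$ with $\psi+\omega\leq\zeta$.

\begin{theorem}[Ferguson et al.~\cite{source}]\label{thm:main}
For every $n$, every $k\in[n]$, and every $\Latset$ as above,
\begin{equation}\label{eq:main}
\min_{\zeta\in[k]}\frac{1}{P_\zeta^\star(n,\Latset)}\geq\spoa_k(\Games)\geq\max_{c\in\Latset}\frac{1}{Q_k^\star(n,c)},
\end{equation}
where $P_\zeta^\star(n,\Latset)$ is the value of
\begin{align}
\max_{\rho\geq\nu\geq0}\quad&\rho\tag{P$_\zeta$}\label{opt:P}\\
\text{s.t.}\quad&\rho\,c(a+x)+\nu\,\Delta_\zeta^c(\tau)\leq c(b+x)\nonumber\\
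&\hspace{70pt}\forall\tau\in\Labels,\ c\in\Latset,\nonumber
\end{align}
and $Q_k^\star(n,c)$ is the value of
\begin{align}
\min_{\theta\in\mathbb{R}_{\geq0}^{\Labels}}\quad&\textstyle\sum_{\tau}\theta(\tau)\,c(b+x)\tag{Q$_k$}\label{opt:Q}\\
\text{s.t.}\quad&\textstyle\sum_{\tau}\theta(\tau)\,c(a+x)=1,\nonumber\\
&\textstyle\sum_{\tau}\theta(\tau)\,\Delta_\zeta^c(\tau)\geq0\quad\forall\zeta\in[k].\nonumber
\end{align}
\end{theorem}

These are the programs of~\cite{source}, abbreviated using \eqref{eq:delta}.\footnote{The display of \eqref{opt:P} in the arXiv text of~\cite{source} omits the factor $\nu$ and has $\beta-\alpha$ in place of $\omega-\psi$. We use the constraint derived in the proof there. Our argument works for any non-negative multiplier of $\Delta_\zeta^c$, so it also covers the reading in which that multiplier is $1$.}
Both have optimal solutions, with values in $[0,1]$.
Indeed, $\rho=\nu=0$ is feasible for \eqref{opt:P}.
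A label $(0,x,0)$ with $c(x)>0$ has $\Delta_\zeta^c=0$, so it forces $\rho\leq1$, and putting weight $1/c(x)$ on this label alone gives a feasible point of \eqref{opt:Q} with value $1$.

\smallskip
\noindent\emph{Proof of Theorem~\ref{thm:main}:}

We start with the identity that both parts use.
Take a game in $\Games$ and two joint strategies $s,s'$, and write $s^\Gamma=(s'_\Gamma,s_{-\Gamma})$.
If $A$ and $B$ are the sets of agents using resource $e$ in $s$ and in $s'$, give $e$ the label
\[
\tau_e=(a,x,b)=(|A\setminus B|,\ |A\cap B|,\ |B\setminus A|).
\]
Resources with $A=B=\emptyset$ cost nothing in any $s^\Gamma$ and are left out, so $\tau_e\in\Labels$.
The load of $e$ is $a+x$ in $s$ and $b+x$ in $s'$.
In $s^\Gamma$ it is $a+x+\omega-\psi$, where $\Gamma$ has $\psi$ members in $A\setminus B$ and $\omega$ members in $B\setminus A$.
The product of three binomial coefficients in \eqref{eq:delta} counts the groups of size $\zeta$ with these values of $\psi$ and $\omega$.
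Hence
\begin{equation}\label{eq:key}
\sum_{|\Gamma|=\zeta}\big(C(s^\Gamma)-C(s)\big)=\sum_{e,c}\alpha_e^c\,\Delta_\zeta^c(\tau_e).
\end{equation}

\noindent\textbf{Proof of upper bound:}
Let $s$ be a $k$-strong Nash equilibrium, let $s'$ minimize $C$, and let $(\rho,\nu)$ be optimal for \eqref{opt:P}, where $\zeta\in[k]$.
Multiply the constraint for $(\tau_e,c)$ by $\alpha_e^c$ and sum over $e$ and $c$.
By \eqref{eq:key},
\[
\rho\,C(s)+\nu\sum_{|\Gamma|=\zeta}\big(C(s^\Gamma)-C(s)\big)\leq C(s').
\]
Every term of the sum is non-negative because $s$ is an equilibrium.
Thus $P_\zeta^\star(n,\Latset)\,C(s)\leq C(s')$, which gives the first inequality in \eqref{eq:main}.

\smallskip
\noindent\textbf{Proof of lower bound:}
Fix $c\in\Latset$ and let $\theta$ be optimal for \eqref{opt:Q}.
Take as resources all pairs $(A,B)\neq(\emptyset,\emptyset)$ of subsets of $N$, and give agent $i$ the two strategies
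\[
s_i=\{(A,B)\mid i\in A\},\qquad s'_i=\{(A,B)\mid i\in B\}.
\]
The users of $(A,B)$ are then $A$ in $s$ and $B$ in $s'$, so each label $\tau\in\Labels$ is carried by some number $m(\tau)\geq1$ of resources.
Share $\theta(\tau)$ equally among them: set $\alpha_e^c=\theta(\tau_e)/m(\tau_e)$, and give the other basis functions weight zero.
Then $C(s)=1$ and $C(s')=Q_k^\star(n,c)$, and \eqref{eq:key} reads
\begin{equation}\label{eq:sum}
\sum_{|\Gamma|=\zeta}\big(C(s^\Gamma)-C(s)\big)=\sum_\tau\theta(\tau)\,\Delta_\zeta^c(\tau)\geq0
\end{equation}
for every $\zeta\in[k]$.

For a permutation $\pi$ of $N$, the bijection $(A,B)\mapsto(\pi A,\pi B)$ preserves labels and hence weights.
The load $|A\setminus\Gamma|+|B\cap\Gamma|$ of $(A,B)$ in $s^\Gamma$ is also the load of $(\pi A,\pi B)$ in $s^{\pi\Gamma}$.
So $C(s^\Gamma)=C(s^{\pi\Gamma})$.
The terms on the left of \eqref{eq:sum} are therefore all equal, and so each is non-negative.
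Every deviation from $s$ by at most $k$ agents leads to some $s^\Gamma$ with $|\Gamma|\leq k$, so $s$ is a $k$-strong Nash equilibrium.
Thus $\spoa_k(\Games)\geq C(s)/C(s')=1/Q_k^\star(n,c)$.
\hfill$\blacksquare$

\smallskip
To see a game of this form concretely, let $n\geq2$ and $c(x)=x^2$.
Give weight $1$ to each resource $(\{i\},\{j\})$ with $i\neq j$, weight $2(n-k)$ to each resource $(\{i\},\emptyset)$, and weight zero to the rest.
For $|\Gamma|=\zeta$,
\[
C(s^\Gamma)=n(n-1)+2\zeta(n-\zeta)+2(n-k)(n-\zeta).
\]
Hence $C(s^\Gamma)-C(s)=2\zeta(k-\zeta)$, and $s$ is a $k$-strong Nash equilibrium.
The resulting lower bound $1+2(n-k)/(n-1)$ for linear latencies falls from $3$ at $k=1$ to $1$ at $k=n$.

A footnote in~\cite{source} states that the lower bound is tight when there is one basis function.
The proof above gives this too, and it gives the exact value for any $\Latset$ once $\theta$ is allowed to mix basis functions.

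\begin{corollary}\label{cor:exact}
For $n$, $k$, and $\Latset$ as in Theorem~\ref{thm:main}, we have $\spoa_k(\Games)=1/R_k^\star$, where $R_k^\star$ is the value of
\begin{align}
\min_{\theta\in\mathbb{R}_{\geq0}^{\Labels\times\Latset}}\quad&\textstyle\sum_{\tau,c}\theta(\tau,c)\,c(b+x)\tag{R$_k$}\label{opt:R}\\
\text{s.t.}\quad&\textstyle\sum_{\tau,c}\theta(\tau,c)\,c(a+x)=1,\nonumber\\
&\textstyle\sum_{\tau,c}\theta(\tau,c)\,\Delta_\zeta^c(\tau)\geq0\quad\forall\zeta\in[k].\nonumber
\end{align}
\end{corollary}

\noindent\emph{Proof:}
Like \eqref{opt:Q}, the program has an optimal solution $\theta$, and $R_k^\star\leq1$.
The proof of the lower bound, with the weights $\alpha_e^c=\theta(\tau_e,c)/m(\tau_e)$ for all $c\in\Latset$, gives $\spoa_k(\Games)\geq1/R_k^\star$.

Conversely, let $s$ be a $k$-strong Nash equilibrium of a game in $\Games$, and let $s'$ minimize $C$.
If $C(s)=0$, then $C(s)/C(s')=1\leq1/R_k^\star$.
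Otherwise put $\theta(\tau,c)=\sum_{e:\tau_e=\tau}\alpha_e^c/C(s)$.
By \eqref{eq:key}, this point is feasible for \eqref{opt:R}, and its value is $C(s')/C(s)$.
Hence $C(s)/C(s')\leq1/R_k^\star$.
\hfill$\blacksquare$

\section*{Conclusion}
The two bounds of Ferguson et al.\ on the $k$-strong price of anarchy of $\Games$ are two uses of identity \eqref{eq:key}.
In any game, the equilibrium conditions imply their sums over groups of equal size.
In the evenly weighted game on pairs of sets, the sums imply the individual conditions.
Summing therefore loses nothing in the worst case, which is why a program with $k+1$ constraints besides non-negativity gives the exact value.
The lower bound relies on all groups of a given size being interchangeable, and we have not treated collaboration structures without this symmetry.

\end{document}
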